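# Data-driven linear quadratic control via linear programming: Gaussian sample sizes for boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear programming (LP) approach to optimal control can be used without a model by sampling Bellman inequalities, but the sampled programs are often unbounded. For the linear quadratic regulator, reachability makes the exact feasible region bounded. We ask how many random samples it takes to inherit this property. For independent centered Gaussian samples and a reachable deterministic system with $n$ states and $m\le n$ inputs, the expected number is $(n+m)^2(1+\|S-I\|_F)/\sqrt{\det S}$ up to absolute constants, where $S$ solves a determinant maximization problem. The same formula, with $S$ obtained from a Lyapunov equation, governs boundedness of the policy evaluation LP.

We then let the samples follow a nondegenerate Gaussian steady state of the system, assuming an input matrix of full column rank. Without discounting, order $n^2$ samples are needed and suffice to bound the feasible region. With a fixed discount factor below one and fixed $m$, the number is at least exponential in $n^2$, for every such system and steady state. Deadbeat feedback with white noise maximizes $\det S$, and the maximum is an explicit function of the discount factor and the controllability indices.

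**Index Terms:** Approximate dynamic programming, controllability indices, data-driven control, linear programming, sample complexity.

## I. Introduction

### A. Literature review

The LP approach, which goes back to Manne [1], obtains a value function as the largest solution of a family of Bellman inequalities. De Farias and Van Roy [2] studied the effect of keeping a random subfamily when the solution is confined to a prescribed set. Without such a set the program can be unbounded. The experiments in [3] indicate that the amount of data needed to prevent this rises quickly with the dimension.

Lu, Mehta, Meyn and Neu [4] considered undiscounted problems with finitely many inputs. Under ergodicity and a rank condition, they proved that the feasible region is eventually bounded along a trajectory. Falconi, Martinelli and Lygeros [5] treated the linear quadratic regulator (LQR). Under a stability assumption, they showed that the exact feasible region for the optimal $Q$-function is bounded if and only if the system is reachable. They also designed datasets and objectives that make policy evaluation bounded. Objective design was extended to nonlinear systems in [6]. None of these works estimates the required number of random samples.

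By duality, boundedness is a question about random convex hulls. Hayakawa, Lyons and Oberhauser [7] proved that capturing a point of Tukey depth $\alpha$ in $\mathbb R^r$ with probability $1/2$ takes between $1/(2\alpha)$ and $(3r+1)/\alpha$ samples. Estimating the depth by exponential tilting is classical [8]. For uniform measures on convex bodies, Pafis [9] recently used it to locate the sample size within a factor of order $r^{3/2}$. For quadratic features, closely related objects are random scalable frames [10], Tyler shape depth [11], and ellipsoid fitting, whose threshold is now known [12], [13]. In another direction, controllability indices are known to govern the difficulty of identification from noisy data [14].

### B. Motivations

The reachability criterion of [5] uses all the Bellman inequalities, whereas a dataset supplies finitely many. This suggests two questions. How many random inequalities does a reachable system need before its feasible region is bounded? How far can this number be reduced by choosing the feedback used for exploration?

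The bounds of [7] leave a factor of the order of the number of unknowns undetermined, and they do not relate the depth to the system. We close this gap for Gaussian data on every instance, and we compute the depth in system terms.

### C. Outline and Contributions

Section II introduces the data-driven programs. Section III considers a subspace of indefinite quadratic forms on $\mathbb R^d$, of dimension at least $d^2/8$. Theorem 1 determines, up to absolute constants, how many independent Gaussian samples are needed before every nonzero form in the subspace takes a negative value. The main step is the lower bound.

Section IV applies this result to policy evaluation (Theorem 2) and to the feasible region for the optimal $Q$-function (Theorem 3). Theorem 4 then maximizes the determinant in our formula exactly over all Gaussian steady states. The resulting lower bound, with a smaller polynomial factor, also holds along a single stationary Gaussian trajectory. Section V evaluates the formulas in two examples.

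### D. Notation

The space $\mathbb S^d$ of real symmetric matrices carries the trace inner product and the Frobenius norm $\|\cdot\|$. We write $H[z]=z^\top Hz$, and $\Pi_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$. The standard Gaussian measure on $\mathbb R^d$ is $\varphi$. The relation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

## II. Background on the Data-Driven Programs

Consider the system $x^+=Ax+Bu$ with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, where $n,m\ge1$. Put $z=(x,u)$ and $d=n+m$. The stage cost is $L[z]$ with $L\succeq0$, and the discount factor is $\gamma\in(0,1]$.

A policy $\pi(x)=Kx$ is *proper* if $\sqrt\gamma(A+BK)$ is Schur stable. Let $A_Kz=(x^+,Kx^+)$ and fix an objective matrix $C\succ0$. For a proper policy, the Lyapunov equations

$$Q_\pi=L+\gamma A_K^\top Q_\pi A_K,\qquad P=C+\gamma A_KPA_K^\top \tag{1}$$

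have unique solutions, and $P\succ0$. The $Q$-function of the policy is $Q_\pi[z]$.

Given samples $z_1,\dots,z_N$, the policy evaluation LP of [5] is

$$\sup_{Q\in\mathbb S^d}\ \operatorname{tr}(QC)\quad\text{s.t.}\quad Q[z_i]\le L[z_i]+\gamma Q[A_Kz_i],\quad i\le N. \tag{2}$$

The sampled feasible region for the optimal $Q$-function is

$$\mathcal F_N=\{Q\in\mathbb S^d:\ Q[z_i]\le L[z_i]+\gamma Q[(x_i^+,w)]\ \ \forall w\in\mathbb R^m,\ i\le N\}. \tag{3}$$

Let $T_\pi$ be the first $N$ for which (2) has a finite value, and $T_*$ the first $N$ for which $\mathcal F_N$ is bounded. Both properties persist when samples are added. Sampling $w$ as well only enlarges (3), so our lower bounds on $T_*$ also cover that variant.

**Assumption 1.** The samples $z_1,z_2,\dots$ are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma\succ0$.

## III. Quadratic Forms on Gaussian Samples

### A. General formulation

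Both stopping times will turn out to be instances of the following one.

**Assumption 2.** The subspace $\mathcal H\subset\mathbb S^d$ contains no nonzero positive semidefinite matrix and has dimension $r\ge d^2/8$.

Let $T$ be the first $N$ such that no nonzero $H\in\mathcal H$ satisfies $H[z_i]\ge0$ for all $i\le N$. Its size is governed by a maximum entropy covariance, which we construct in the standard way [15].

**Lemma 1.** Suppose that a subspace $\mathcal H$ contains no nonzero positive semidefinite matrix. Then the problem

$$\max\ \det\Gamma\quad\text{s.t.}\quad\Gamma\succeq0,\quad\Gamma\perp\mathcal H,\quad\operatorname{tr}(\Sigma^{-1}\Gamma)=d \tag{4}$$

has a unique solution. It is positive definite, and $\Gamma^{-1}-\Sigma^{-1}\in\mathcal H$.

*Proof.* The set $\{H\in\mathcal H:\Sigma^{-1}+H\succeq0\}$ has no recession direction, so it is compact. Let $H_0$ maximize $\det(\Sigma^{-1}+H)$ on it, and put $\Gamma=(\Sigma^{-1}+H_0)^{-1}$. First-order optimality gives $\Gamma\perp\mathcal H$, hence $\operatorname{tr}(\Sigma^{-1}\Gamma)=d$. Every feasible $\Gamma'$ has $\operatorname{tr}(\Gamma^{-1}\Gamma')=d$. By the AM–GM inequality, $\det\Gamma'\le\det\Gamma$, with equality only if $\Gamma'=\Gamma$. ∎

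With this $\Gamma$, define

$$S=\Sigma^{-1/2}\Gamma\Sigma^{-1/2},\qquad\omega=1+\|S-I\|,\qquad\kappa=\frac{\omega}{\sqrt{\det S}}. \tag{5}$$

Since $\operatorname{tr}S=d$, we have $\kappa\ge1$ and

$$\omega\le d+1,\qquad\omega\lesssim1+\log(1/\det S). \tag{6}$$

For the last bound, note that $\log(1/\det S)$ is the sum of $g(s)=s-1-\log s$ over the eigenvalues of $S$, and that $|s-1|\lesssim\sqrt{g(s)}+g(s)$.

**Theorem 1.** Under Assumptions 1 and 2, there is an absolute constant $c>0$ such that, for all $N\ge1$,

$$\mathbb P(T\le N)\lesssim\frac{N}{r\kappa},\qquad\mathbb P(T>N)\le2\exp\Big(-\frac{cN}{r\kappa}\Big). \tag{7}$$

In particular, $\mathbb E\,T\asymp r\kappa$. If the samples have law $\mathcal N(0,\Sigma)$ but are arbitrarily dependent, one still has

$$\mathbb P(T\le N)\le N\sqrt{\det S}. \tag{8}$$

The proof occupies the rest of this section. A linear change of coordinates preserves $T$ and the spectrum of $S$, so we take $\Sigma=I$.

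We begin with (8), which is trivial if $S=I$. Otherwise, $T\le N$ forces the nonzero form $H_0=S^{-1}-I\in\mathcal H$ to be negative at some sample. Each sample has this property with probability at most $\mathbb E\,e^{-H_0[z]/2}=\sqrt{\det S}$, and a union bound gives (8).

From now on the samples are independent. Put $X_i=\Pi_{\mathcal H}(z_iz_i^\top)$.

**Lemma 2.** Almost surely, $T>r$, and the following are equivalent for every $N$:

1. $T\le N$;
2. no $H\in\mathcal H$ is strictly positive at all of $z_1,\dots,z_N$;
3. $0\in\operatorname{conv}\{X_1,\dots,X_N\}$.

*Proof.* A nonzero quadratic form vanishes only on a null set. Hence, almost surely, any $r$ of the $X_i$ are linearly independent. Clearly 1 implies 2, and 2 implies 3 by separation.

Suppose that 3 holds and that a nonzero $H\in\mathcal H$ is nonnegative on the samples. The $X_i$ with positive weight in the convex combination then lie in the hyperplane $H^\perp$. There are thus at most $r-1$ of them, so they are independent, which is a contradiction. Finally, 3 is impossible for $N\le r$. ∎

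### B. Upper bound on the sample size

**Lemma 3.** Every nonzero $H\in\mathcal H$ satisfies $\mathbb P(H[z]\le0)\gtrsim1/\kappa$.

*Proof.* Apply Lemma 1 to the line spanned by $H$. This gives $S'=(I+\theta H)^{-1}$ with $\operatorname{tr}S'=d$ and $\operatorname{tr}(S'H)=0$. Define $\omega'$ and $\kappa'$ as in (5). If $\theta=0$, then $H$ is traceless, and the claim follows from Lemma A.1(ii) in Appendix I, applied to $H/\|H\|$.

Otherwise, put $y=S'^{-1/2}z$ and $W'=(I-S')/2$. Then $W'$ is nonzero and traceless, and $W'[y]=\theta H[z]/2$. The law of $y$ is $\sqrt{\det S'}\,e^{W'[y]}\varphi(dy)$. Whatever the sign of $\theta$, Lemma A.1(ii) gives $\mathbb P(H[z]\le0)\gtrsim1/\kappa'$. It remains to show that $\kappa'\lesssim\kappa$.

Let $t_j$ be the eigenvalues of $D=S^{-1/2}S'S^{-1/2}$. Since $S\perp H$, we have $\sum_j1/t_j=\operatorname{tr}(S'^{-1}S)=d$. Therefore

$$J:=\log\frac{\det S'}{\det S}=\sum_j\Big(\log t_j+\frac1{t_j}-1\Big).$$

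Each summand is at least $(t_j-1)^2/8$ if $t_j\le2$, and at least $1/8$ if $t_j>2$. Split $D-I=D_1+D_2$ spectrally according to these two cases. Then $\|D_1\|^2\le8J$, $D_2\succeq0$, and

$$\operatorname{tr}D_1\ge\sum_{t_j\le2}(1-1/t_j)=-\sum_{t_j>2}(1-1/t_j)\ge-8J.$$

As $\operatorname{tr}(S(D-I))=\operatorname{tr}S'-\operatorname{tr}S=0$, it follows that

$$\operatorname{tr}(SD_2)=-\operatorname{tr}D_1-\operatorname{tr}((S-I)D_1)\le8J+\omega\sqrt{8J}.$$

The eigenvalues of $S$ are at most $\omega$, so $\|S'-S\|\le\omega\|D_1\|+\operatorname{tr}(SD_2)$. Hence $\omega'\lesssim\omega(1+J)$ and $\kappa'\lesssim(1+J)e^{-J/2}\kappa\lesssim\kappa$. ∎

We now use the following result of [7]. Suppose that every closed half-space containing $0$ has probability at least $\alpha>0$ under a law on $\mathbb R^r$. Then, for some $N_0\le(3r+1)/\alpha$, the convex hull of $N_0$ independent samples contains $0$ with probability at least $1/2$.

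By Lemma 3, this applies to the $X_i$ with $N_0\lesssim r\kappa$. Splitting the data into blocks and using Lemma 2 gives $\mathbb P(T>N)\le2^{-\lfloor N/N_0\rfloor}$. This proves the second inequality in (7).

### C. Lower bound on the sample size

We must construct a form that is positive at all the samples. We start from $H_0$ and correct it at the samples where it is too small. The correction may spoil other samples, which are repaired in a further round, and so on. Repair in rounds is an idea used by Kim and Roche [16] for the binary perceptron. Here each round is a minimum-norm interpolation, which can be controlled by second moments.

Put

$$y_i=S^{-1/2}z_i,\qquad\mathcal M=S^{1/2}\mathcal HS^{1/2},\qquad W=(I-S)/2.$$

By Lemma 1, the $r$-dimensional space $\mathcal M$ consists of traceless matrices and contains $W$. Let $N'$ be an independent Poisson variable with mean $2N$. Then $\Xi=\{y_1,\dots,y_{N'}\}$ is a Poisson process with intensity

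$$\mu(dy)=h\,\omega\,e^{W[y]}\varphi(dy),\qquad h=2N/\kappa.$$

For $G\in\mathcal M$ and a subspace $\mathcal V\subset\mathcal M$, define

$$\Omega(G)=\{y:(W+G)[y]\le1\},\qquad Z(\mathcal V)=\{y:\|\Pi_{\mathcal V}(yy^\top)\|^2<r/2\}.$$

**Lemma 4.** There is an absolute constant $c_0$ such that, whenever $G,\Delta\in\mathcal M$, $\|G\|\le1/400$ and $\dim\mathcal V\ge r/2$,

$$\int_{\Omega(0)}\big(1+(1-W[y])^2\big)\,d\mu\le c_0h,\qquad\int_{\Omega(G)}\Delta[y]^2\,d\mu\le c_0h\|\Delta\|^2, \tag{9}$$

$$\mu\big(\Omega(0)\cap Z(\mathcal V)\big)\le\frac{c_0h}{r},\qquad\int_{\Omega(G)\cap Z(\mathcal V)}\Delta[y]^2\,d\mu\le\frac{c_0h}{r}\|\Delta\|^2. \tag{10}$$

*Proof.* Lemma A.2 states that

$$\int e^{-|W[y]|/2+F[y]}\,d\varphi\lesssim1/\omega\qquad\text{if }\operatorname{tr}F=0,\ \|F\|\le1/100. \tag{11}$$

For $w\le1$ we have $(1+(1-w)^2)e^w\lesssim e^{-|w|/2}$, which gives the first bound in (9). On $\Omega(G)$,

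$$e^{W[y]}\le e^2e^{-|W[y]|}\big(1+e^{-2G[y]}\big).$$

This is clear if $W[y]\le0$. Otherwise, multiply the left side by $e^{2(1-(W+G)[y])}\ge1$. For $\Delta\ne0$ and $U=\Delta/(200\|\Delta\|)$, we also have $\Delta[y]^2\lesssim\|\Delta\|^2(e^{U[y]}+e^{-U[y]})$. The second bound in (9) follows from (11) with $F=\pm U$ and $F=-2G\pm U$.

For (10), use $e^{W[y]}\le e^{1-G[y]}$ on $\Omega(G)$. Lemma A.3 gives $\varphi(Z(\mathcal V))\lesssim d^{-6}$. By Hölder's inequality, Lemma A.1(i) and (6), the second integral is at most

$$e\,h\omega\,\varphi(Z(\mathcal V))^{1/2}\Big(\int\Delta[y]^8d\varphi\Big)^{1/4}\Big(\int e^{-4G[y]}d\varphi\Big)^{1/4}\lesssim hd^{-2}\|\Delta\|^2.$$

Similarly, $\mu(\Omega(0)\cap Z(\mathcal V))\lesssim hd^{-5}$. Since $r\le d^2$, both bounds follow. ∎

**Algorithm 1.** Set $G_0=0$. For $k=0,1,2,\dots$, perform the following round.

1. Define
$$b_k(y)=2^{-k}-(W+G_k)[y],\qquad O_k=\{y:b_k(y)\ge0\},\qquad R_k=O_k\setminus\bigcup_{j<k}O_j.$$
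 If $\Xi\cap R_k$ is empty, return $W+G_k$.
2. Set $\Delta=0$ and treat the points $y\in\Xi\cap R_k$ in random order. For each one, let $\mathcal V\subset\mathcal M$ consist of the forms vanishing at all previously treated points, from all rounds. Abort if $\dim\mathcal V<r/2$ or $y\in Z(\mathcal V)$. Otherwise, put $U=\Pi_{\mathcal V}(yy^\top)$ and update
$$\Delta\leftarrow\Delta+\frac{b_k(y)-\Delta[y]}{\|U\|^2}\,U.$$
3. Set $\Delta_k=\Delta$ and $G_{k+1}=G_k+\Delta_k$. Abort if $\|G_{k+1}\|>1/400$.

**Proposition 1.** Algorithm 1 aborts with probability $\lesssim h/r$. Otherwise, it returns a form in $\mathcal M$ that is strictly positive on $\Xi$.

*Proof.* *Correctness.* Since $U[y]=\|U\|^2$, an update makes $\Delta[y]=b_k(y)$ and leaves the values at earlier points unchanged. A point treated in round $j$ thus keeps the value $2^{-j}$ from then on. As $\Xi$ is finite, some round $k$ is empty unless the algorithm aborts. At that time every untreated point lies outside $O_k$, so its value exceeds $2^{-k}$.

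The directions $U$ are mutually orthogonal. Indeed, if $U'$ belongs to an earlier point $y'$ and subspace $\mathcal V'\supset\mathcal V$, then $\operatorname{tr}(UU')=U[y']=0$.

*Estimates for one round.* If the algorithm stops in round $k$, let $\Delta_k$ be the correction accumulated in that round, and take all later regions empty and all later corrections zero. Put $e_0=1$ and $e_k=\|\Delta_{k-1}\|^2$ for $k\ge1$.

The region $R_k$ is determined by the earlier rounds and is disjoint from the regions already inspected. By induction and the independence property of Poisson processes, $\Xi\cap R_k$ is, given the earlier rounds, a Poisson process with intensity $\mu$ restricted to $R_k$.

For $k\ge1$ and $y\in R_k$, we have $y\notin O_{k-1}$. Hence

$$-\Delta_{k-1}[y]>2^{-k}+b_k(y),\qquad b_k(y)\ge0.$$

Since $R_k\subset\Omega(G_k)$, Lemma 4 gives, for all $k\ge0$ and $\dim\mathcal V\ge r/2$,

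$$\int_{R_k}b_k^2\,d\mu\le c_0he_k,\qquad\mu(R_k)\le c_0h\,4^ke_k,\qquad\mu(R_k\cap Z(\mathcal V))\le\frac{c_0h}{r}4^ke_k. \tag{12}$$

*Contraction.* Let $\varepsilon=4c_0h/r$. We may assume $\varepsilon\le1/16$, since otherwise there is nothing to prove. Condition on the earlier rounds and put $\lambda=\mu(R_k)$. If $\lambda=0$, then $e_{k+1}=0$. Otherwise, condition also on the number $M$ of points in $R_k$. These points are independent with law $\mu|_{R_k}/\lambda$.

By orthogonality, treating $y$ increases $\|\Delta\|^2$ by at most $(4/r)(b_k(y)^2+\Delta[y]^2)$, where $\Delta$ depends only on the preceding points. By (9) and (12), each point therefore multiplies the expectation of $e_k+\|\Delta\|^2$ by at most $1+\varepsilon/\lambda$. As $M$ is Poisson with mean $\lambda$, we have $\mathbb E(1+\varepsilon/\lambda)^M=e^\varepsilon$. Consequently,

$$\mathbb E\,e_{k+1}\le(e^\varepsilon-1)\,\mathbb E\,e_k\le2\varepsilon\,\mathbb E\,e_k,$$

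and so

$$\sum_{k\ge0}4^k\,\mathbb E\,e_k\le2,\qquad\sum_{k\ge1}\mathbb E\,e_k\le4\varepsilon. \tag{13}$$

*Probability of aborting.* There are three possible causes.

- The event $\dim\mathcal V<r/2$ requires more than $r/2$ treated points. By (12) and (13), their expected number is at most $2c_0h$. This cause has probability at most $\varepsilon$.
- While $\dim\mathcal V\ge r/2$, each point of round $k$ falls in $Z(\mathcal V)$ with conditional probability at most $c_0h4^ke_k/(r\lambda)$. Summing over points and rounds gives at most $2c_0h/r\le\varepsilon$.
- By orthogonality, $\|G_k\|^2\le\sum_{j\ge1}e_j$. By (13), the last test fails with probability at most $4\cdot400^2\varepsilon$. ∎

If $T\le N\le N'$, no form in $\mathcal M$ is positive on $\Xi$, so the algorithm aborts. Chebyshev's inequality gives $\mathbb P(N'\ge N)\ge1/2$. Hence $\mathbb P(T\le N)\lesssim h/r=2N/(r\kappa)$, which completes the proof of Theorem 1.

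## IV. Linear Quadratic Regulator Problem

### A. Linear program for a fixed policy

**Theorem 2.** Let Assumption 1 hold, and let the policy be proper. With $P$ as in (1), put

$$S_\pi=\frac{d\,\Sigma^{-1/2}P\Sigma^{-1/2}}{\operatorname{tr}(\Sigma^{-1}P)}.$$

Then $T_\pi$ satisfies (7) with $S=S_\pi$ and $r=d(d+1)/2-1$. In particular,

$$\mathbb E\,T_\pi\asymp d^2\,\frac{1+\|S_\pi-I\|}{\sqrt{\det S_\pi}}.$$

Almost surely, $Q_\pi$ is the unique optimizer of (2) for all $N\ge T_\pi$.

*Proof.* The Bellman residual $H=L-Q+\gamma A_K^\top QA_K$ is an affine bijective function of $Q$ that vanishes at $Q_\pi$. By (1), $\operatorname{tr}(QC)=\operatorname{tr}(Q_\pi C)-\operatorname{tr}(HP)$. Thus (2) amounts to minimizing $\operatorname{tr}(HP)$ subject to $H[z_i]\ge0$.

The subspace $\mathcal H=P^\perp$ satisfies Assumption 2. The solution of (4) is a multiple of $P$, so $S=S_\pi$. We show that $T_\pi=T$ almost surely.

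If $N<T$, Lemma 2 gives $H\in\mathcal H$ that is strictly positive on the samples. For small $t>0$, the matrix $H-tI$ is still positive on them and has negative inner product with $P$. Scaling it shows that (2) is unbounded.

If $N\ge T$, take a feasible $H$ with $\operatorname{tr}(HP)\le0$, and choose $t\ge0$ with $H+tI\in\mathcal H$. This form is nonnegative on the samples, so it is zero. Feasibility of $H=-tI$ forces $t=0$. Hence $H=0$ is the unique optimizer. ∎

The same count governs exact recovery of the optimal $Q$-function.

**Corollary 1.** Let Assumption 1 hold, let $L\succ0$, and suppose that a proper policy exists. Let $\pi^*$ be the optimal policy and $Q^*=Q_{\pi^*}$. Almost surely, $Q^*$ maximizes $\operatorname{tr}(QC)$ over $\mathcal F_N$ if and only if $N\ge T_{\pi^*}$.

*Proof.* Let $K$ be the optimal gain. The region $\mathcal F_N$ contains $Q^*$ and lies in the feasible set of (2), which proves sufficiency.

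If $N<T_{\pi^*}$, the previous proof gives $H$ with $H[z_i]>0$ for all $i\le N$ and $\operatorname{tr}(HP)<0$. Solve $\gamma A_K^\top YA_K-Y=H$, so that $\operatorname{tr}(YC)>0$. The function $w\mapsto Q^*[(x^+,w)]$ is strictly convex with minimizer $Kx^+$. The smallest slack in the $i$th constraint of (3) at $Q^*+tY$ is therefore $tH[z_i]+O(t^2)$. For small $t>0$, this point is feasible and improves on $Q^*$. ∎

### B. Feasible region for the optimal $Q$-function

We write $\Gamma_{xx}$ for the state block of $\Gamma\in\mathbb S^d$, and similarly for the other blocks.

**Theorem 3.** Let Assumption 1 hold, let $(A,B)$ be reachable, and let $m\le n$. Let $\Gamma$ maximize $\det\Gamma$ subject to

$$\Gamma\succeq0,\qquad\Gamma_{xx}=\gamma\,[A\ B]\,\Gamma\,[A\ B]^\top,\qquad\operatorname{tr}(\Sigma^{-1}\Gamma)=d, \tag{14}$$

and put $S_*=\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$. Then $T_*$ satisfies (7) with $S=S_*$ and $r=n(n+1)/2$. In particular,

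$$\mathbb E\,T_*\asymp d^2\,\frac{1+\|S_*-I\|}{\sqrt{\det S_*}}.$$

For arbitrarily dependent samples with law $\mathcal N(0,\Sigma)$, the bound (8) holds for $T_*$.

*Proof.* For $V\in\mathbb S^n$, let $H_V[z]=\gamma V[x^+]-V[x]$, and put $\mathcal H=\{H_V:V\in\mathbb S^n\}$. We first verify Assumption 2 by the classical storage function argument [17].

If $H_V\succeq0$, then $\gamma^tV[x_t]$ is nondecreasing along every trajectory. Steering $0$ to $x$ gives $V[x]\ge0$, and steering $x$ to $0$ gives $V[x]\le0$. Hence $V=0$. It follows that $\mathcal H$ contains no nonzero positive semidefinite matrix and has dimension $n(n+1)/2\ge d^2/8$. The constraints in (4) are exactly (14).

The set $\mathcal F_N$ is closed, convex and contains $0$. It is therefore unbounded if and only if some $Y\ne0$ satisfies

$$Y[z_i]\le\gamma Y[(x_i^+,w)]\qquad\forall w,\ i\le N. \tag{15}$$

A similar recession argument appears in [4]. If $N<T$, some $V\ne0$ has $H_V[z_i]\ge0$ for all $i\le N$, and $Y=\operatorname{diag}(V,0)$ satisfies (15). Thus $T_*\ge T$ for every dataset, which proves the last claim.

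Now let the samples be independent and $N\ge T$. By Lemma 2, $N\ge r+1\ge2n\ge d$, so the $z_i$ span $\mathbb R^d$ almost surely. By reachability $[A\ B]$ has full row rank, so the $x_i^+$ span $\mathbb R^n$.

Let $Y$ satisfy (15). The right side is bounded below in $w$, which forces $Y_{uu}\succeq0$ and $\operatorname{range}Y_{ux}\subset\operatorname{range}Y_{uu}$. Hence $V[x]=\min_wY[(x,w)]$ defines a quadratic form, and

$$V[x_i]\le Y[z_i]\le\gamma V[x_i^+].$$

Since $N\ge T$, we get $V=0$. Then $Y\succeq0$ and $Y[z_i]=0$ on a spanning set, so $Y=0$. Thus $T_*=T$ almost surely, and Theorem 1 applies. ∎

No open-loop stability is needed here. Reachability, on the other hand, is necessary. Without it, there is a nonzero $p\in\mathbb C^n$ with $p^*B=0$ and $p^*A=\lambda p^*$. One of the forms $V[x]=\pm|p^*x|^2$ then has $H_V\succeq0$, so $\mathcal F_N$ is unbounded for every dataset.

### C. Steady-state exploration

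Call $\Sigma\succ0$ a *steady-state covariance* if

$$\Sigma_{xx}=[A\ B]\,\Sigma\,[A\ B]^\top. \tag{16}$$

This holds for every stationary Gaussian trajectory with nondegenerate state-input law. For a reachable system, it includes any stabilizing linear feedback driven by nondegenerate white noise.

Equations (14) and (16) differ by the factor $\gamma$. The next result gives the exact effect of this difference on the largest attainable $\det S_*$.

**Theorem 4.** Let $(A,B)$ be reachable, with $B$ of full column rank and controllability indices $\nu_1,\dots,\nu_m$. Put $\ell_j=\nu_j+1$, $\eta=\log(1/\gamma)$ and

$$\Theta=\prod_{j=1}^m\left(\frac{\sinh(\ell_j\eta/2)}{\ell_j\sinh(\eta/2)}\right)^{\ell_j/2},$$

with $\Theta=1$ if $\gamma=1$.

1. The minimum of $1/\sqrt{\det S_*}$ over all steady-state covariances is $\Theta$. It is attained by a deadbeat feedback driven by white noise of suitable covariance.
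2. Under Assumption 1, every steady-state covariance gives $\mathbb E\,T_*\gtrsim n^2\Theta$, and the minimizer in part 1 gives $\mathbb E\,T_*\lesssim n^2\Theta(1+\log\Theta)$. If $\gamma=1$, every steady-state covariance gives $\mathbb E\,T_*\asymp n^2$.
3. For arbitrarily dependent samples with a common steady-state law $\mathcal N(0,\Sigma)$, we have $\mathbb P(T_*\le N)\le N/\Theta$.

*Proof.* If $\gamma=1$, then $\Gamma=\Sigma$ is feasible in (14). It is optimal by the AM–GM inequality, so $S_*=I$ and all the claims follow from Theorem 3.

Let $\gamma<1$. Coordinate changes and state feedback act as invertible linear maps of $z$ that preserve (14), (16) and the spectrum of $S_*$. By Brunovský's theorem [18], they reduce the system to $m$ delay lines of lengths $\nu_j$. We may thus use coordinates $z_{j,t}$ with $0\le t\le\nu_j$, where $z_{j,0}$ is the $j$th input and $x^+_{j,t}=z_{j,t-1}$ for $t\ge1$.

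For $k\ge1$, consider the index sets

$$I_k=\{(j,t):t\ge k\},\qquad I_k'=\{(j,t):t\le\nu_j-k\}.$$

Each omits $p_k=\sum_j\min(k,\ell_j)$ indices. Iterating (14) and (16) gives the following relations between principal submatrices:

$$\Gamma_{I_k}=\gamma^k\Gamma_{I_k'},\qquad\Sigma_{I_k}=\Sigma_{I_k'}.$$

Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $S_*$, which are the generalized eigenvalues of $(\Gamma,\Sigma)$. Write $\lambda_i$ for the $i$th largest generalized eigenvalue of a pair. Whenever $i+p_k\le d$, Cauchy interlacing yields

$$s_{i+p_k}\le\lambda_i(\Gamma_{I_k},\Sigma_{I_k})=\gamma^k\lambda_i(\Gamma_{I_k'},\Sigma_{I_k'})\le\gamma^ks_i. \tag{17}$$

Put $a_\ell=\ell/(1+\gamma+\dots+\gamma^{\ell-1})$. By Lemma A.4 in Appendix II, inequality (17) and $\sum_is_i=d$ imply

$$\det S_*\le\prod_j\prod_{t=0}^{\nu_j}a_{\ell_j}\gamma^t=\Theta^{-2}. \tag{18}$$

Standard white noise applied to the delay lines gives $\Sigma=I$. For this $\Sigma$, the matrix $\Gamma=\operatorname{diag}(a_{\ell_j}\gamma^t)$ satisfies (14) and attains (18). In the original coordinates this input is a deadbeat feedback plus white noise, which proves part 1. Parts 2 and 3 follow from Theorem 3 and (6). ∎

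The ratio in the definition of $\Theta$ is the mean of $e^{q\eta}$ over $q=-\nu_j/2,-\nu_j/2+1,\dots,\nu_j/2$. It lies between $e^{\nu_j\eta/2}/\ell_j$ and $e^{\nu_j\eta/2}$, so

$$\frac\eta4\sum_j\nu_j(\nu_j+1)-\frac d2\log d\ \le\ \log\Theta\ \le\ \frac\eta4\sum_j\nu_j(\nu_j+1). \tag{19}$$

Since $\sum_j\nu_j=n$, we obtain $\Theta\ge d^{-d/2}\gamma^{-n^2/(4m)}$. For fixed $\gamma<1$ and $m$, the sample size is thus at least exponential in $n^2$, even if the steady state is designed with full knowledge of the model.

## V. Examples

*Example 1.* Consider a single delay line with $n$ states, $K=0$ and $C=\Sigma=I$. The matrix $P$ has eigenvalues $1+\gamma+\dots+\gamma^{j-1}$ for $j=1,\dots,d$. The matrix $S_*$ has eigenvalues $a_d\gamma^t$ for $t=0,\dots,d-1$.

For $\gamma=1$, Stirling's formula gives $\det S_\pi\asymp\sqrt d\,(2/e)^d$, while $1+\|S_\pi-I\|\asymp\sqrt d$. For $\gamma<1$, we have $\det S_\pi\ge\prod_{j\ge1}(1-\gamma^j)>0$. Theorems 2 and 3, together with (6), give Table I. Discounting has opposite effects on the two problems, so neither sample size controls the other.

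**Table I.** Orders of the expected sample sizes for the delay line. In the last row, the constants depend on $\gamma$.

| Discount | $\mathbb E\,T_\pi$ | $\mathbb E\,T_*$ |
|---|---|---|
| $\gamma=1$ | $d^{9/4}(e/2)^{d/2}$ | $d^2$ |
| fixed $\gamma<1$ | $d^2$ | $d^3\,((1-\gamma)d)^{-d/2}\,\gamma^{-d(d-1)/4}$ |

*Example 2.* Every reachable single-input system has $\ell_1=d$. For $n=100$ and $\gamma=0.95$, we find $\Theta\approx4\cdot10^{20}$. Along any centered stationary Gaussian trajectory with $\Sigma\succ0$, more than $10^{20}$ samples are therefore needed to bound (3) with probability $1/2$.

More generally, the expression of the ratio as a mean gives

$$\frac d2\log\Big(1+\frac{\eta^2(d^2-1)}{24}\Big)\le\log\Theta\le\frac{\eta^2d^3}{16}.$$

Hence, as $n$ grows, the best Gaussian steady state achieves $\mathbb E\,T_*=O(n^2)$ with independent samples if and only if $1-\gamma=O(n^{-3/2})$.

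## VI. Conclusions

For deterministic LQR problems with independent Gaussian data, we determined up to absolute constants the sample size at which policy evaluation becomes bounded. For reachable systems with $m\le n$, we did the same for the feasible region of the optimal program. Under steady-state exploration, the best attainable sample size for that region is fixed, up to a logarithmic factor, by the discount and the controllability indices.

These costs belong to the sampled programs, since $n+m$ generic noiseless samples already identify the system. They give a quantitative reason to design the data or the objective, as in [5] and [6]. We have not determined the leading constants, nor proved upper bounds for dependent data. Non-Gaussian sampling, including the uniform inputs in the experiments of [5], is also outside our theorems.

## Appendix I: Estimates for Gaussian Quadratic Forms

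We use the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ and two further results.

- A polynomial $f$ of degree $k$ in Gaussian variables satisfies $\|f\|_{L^p}\le(p-1)^{k/2}\|f\|_{L^2}$ for $p\ge2$ [19].
- Every self-decomposable law on $\mathbb R$ is unimodal [20]. This class contains the gamma laws and is closed under real scaling and convolution.

**Lemma A.1.** Let $Y=\sum_ja_jg_j^2$, where the $g_j$ are independent standard Gaussians, and put $\sigma^2=\sum_ja_j^2$.

(i) If all $|a_j|\le1/4$, then $\mathbb E\,e^{Y-\mathbb EY}\le e^{2\sigma^2}$.

(ii) If $\sum_ja_j=0$ and $\sigma>0$, then $\mathbb P(0\le\pm Y\le1)\gtrsim1/(1+\sigma)$ for both signs.

(iii) If all $a_j\le1$ and $|\sum_ja_j|\le\sigma/8$, then $\mathbb E\,e^{-|Y|}\lesssim1/(1+\sigma)$.

*Proof.* Part (i) follows from $-\frac12\log(1-2a)\le a+2a^2$ for $|a|\le1/4$.

For (ii), we have $\mathbb EY=0$, $\mathbb EY^2=2\sigma^2$ and $\mathbb EY^4\lesssim\sigma^4$. Hölder's inequality gives $\mathbb EY_+=\mathbb EY_-\gtrsim\sigma$. By the Paley–Zygmund and Chebyshev inequalities, there are absolute $c_1,c_2>0$ with $\mathbb P(c_1\sigma\le\pm Y\le c_2\sigma)\gtrsim1$. The unimodal density of $Y$ is thus $\gtrsim1/\sigma$ at a point on each side of $[-c_1\sigma,c_1\sigma]$, hence throughout this interval. The claim follows.

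For (iii), we may assume $\sigma\ge8$. Order the coefficients so that $|a_1|\ge|a_2|\ge\cdots$, padding with zeros if needed. Put

$$R=\sum_{j\ge3}a_jg_j^2,\qquad\tau^2=\sum_{j\ge3}a_j^2.$$

Each residue class of indices modulo 3 has $\sum a_j^2\ge\tau^2/3$. Hence

$$|\mathbb E\,e^{itY}|=\prod_j(1+4t^2a_j^2)^{-1/4}\le(1+4t^2\tau^2/3)^{-3/4}.$$

If $\tau>0$, Fourier inversion shows that the density of $Y$ is $\lesssim1/\tau$. This settles the case $\tau\ge\sigma/2$.

If $\tau<\sigma/2$, then $|a_1|\ge\sigma/2>1$, so $a_1$ is negative. It follows that $\mathbb ER\ge-\sigma/8+\sigma/2-1\ge\sigma/4$. In polar coordinates, $a_1g_1^2+a_2g_2^2$ is an exponential variable times an independent, almost surely nonzero factor. Its density at $x$ is therefore at most $1/|x|$. Conditioning on $R$ gives

$$\mathbb E\big[e^{-|Y|};\,R\ge\sigma/8\big]\le e^{-\sigma/16}+32/\sigma.$$

The event $R<\sigma/8$ is empty if $\tau=0$. Otherwise,

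$$\mathbb E\big[e^{-|Y|};\,R<\sigma/8\big]\le e^{-\sigma/(32\tau)}\,\mathbb E\big[e^{-|Y|}e^{-(R-\mathbb ER)/(4\tau)}\big].$$

By (i), the weight $e^{-(R-\mathbb ER)/(4\tau)}$ has mean at most 2. Under the law tilted by this weight, the $g_j$ are independent centered Gaussians with variances at least $2/3$, so the density of $Y$ is still $\lesssim1/\tau$. The last display is thus $\lesssim e^{-\sigma/(32\tau)}/\tau\lesssim1/\sigma$. ∎

**Lemma A.2.** Let $S\succ0$ have trace $d$, and put $W=(I-S)/2$ and $\omega=1+\|S-I\|$. Then (11) holds.

*Proof.* By Lemma A.1(i), the measure $e^{F[y]}\varphi(dy)$ has mass at most 2. It is proportional to $\mathcal N(0,\Lambda)$, where $\Lambda=(I-2F)^{-1}$ satisfies $\|\Lambda-I\|\le1/49$. Under this law, $W[y]/2$ is distributed as the variable $Y$ of Lemma A.1, with $a_j$ the eigenvalues of $\Lambda^{1/2}(I-S)\Lambda^{1/2}/4$.

Since $I-S\preceq I$, we have $a_j\le1$. Moreover, $\sigma\ge\|S-I\|/5$ and

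$$\Big|\sum_ja_j\Big|=\tfrac14\big|\operatorname{tr}\big((\Lambda-I)(I-S)\big)\big|\le\frac{\|S-I\|}{196}\le\frac\sigma8.$$

The claim follows from Lemma A.1(iii). ∎

**Lemma A.3.** Let $\mathcal V$ be a space of traceless matrices with $\dim\mathcal V\ge d^2/16$. Then

$$\varphi\{y:\|\Pi_{\mathcal V}(yy^\top)\|^2<\dim\mathcal V\}\lesssim d^{-6}.$$

*Proof.* The quartic polynomial $f(y)=\|\Pi_{\mathcal V}(yy^\top)\|^2$ has mean $2\dim\mathcal V$, and $|\nabla f(y)|\le4|y|^3$. The Poincaré inequality gives $\operatorname{Var}f\lesssim d^3$, so $\mathbb E|f-\mathbb Ef|^{12}\lesssim d^{18}$. Markov's inequality bounds the probability by a constant times $d^{18}/d^{24}$. ∎

## Appendix II: An Extremal Problem for Eigenvalues

**Lemma A.4.** Let $0<\gamma<1$, and let $\ell_1,\dots,\ell_m$ be positive integers with sum $d$. Define $p_k$ and $a_\ell$ as in the proof of Theorem 4. Suppose that $s_1\ge\dots\ge s_d>0$ have sum $d$ and satisfy $s_{i+p_k}\le\gamma^ks_i$ whenever $k\ge1$ and $i+p_k\le d$. Then

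$$\prod_is_i\le\prod_j\prod_{q=0}^{\ell_j-1}a_{\ell_j}\gamma^q.$$

*Proof.* Call the numbers $a_{\ell_j}\gamma^q$, $0\le q<\ell_j$, the $j$th *block*. Each block has mean 1. The largest entry $a_\ell$ of a block increases with its length $\ell$, and the smallest entry $b_\ell=a_\ell\gamma^{\ell-1}$ decreases.

List all entries as $t_1\ge\dots\ge t_d$, breaking ties by block index, and put $\xi_i=\log(s_i/t_i)$. From $s_i\ge t_i(1+\xi_i)$ and $\sum_is_i=\sum_it_i$, we get

$$\sum_i\xi_i\le-\sum_i(t_i-1)\xi_i.$$

It suffices to show that the sum of $(t_i-1)\xi_i$ over each block is nonnegative.

Fix a block, and let $M=\sum(t-1)_+=\sum(1-t)_+$, with sums over its entries. Divide $(0,M)$ into consecutive intervals of lengths $t-1$, one for each entry $t>1$, in increasing order of $t$. Divide it a second time into intervals of lengths $1-t$, one for each entry $t<1$, in decreasing order of $t$. For $\theta$ not an endpoint, let $i(\theta)$ and $i'(\theta)$ be the ranks of the entries whose intervals contain $\theta$ in the first and second division. Then

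$$\sum_{\text{block}}(t_i-1)\xi_i=\int_0^M\big(\xi_{i(\theta)}-\xi_{i'(\theta)}\big)\,d\theta.$$

Fix such a $\theta$, and write $t_{i'}=\gamma^kt_i$. We claim that $i'-i=p_k$. The hypothesis then gives $\xi_{i'}\le\xi_i$, which proves the lemma.

The two intervals overlap at $\theta$. Hence the sum of $t-1$ is positive over the $k$ entries $t_i,\dots,\gamma^{k-1}t_i$, and negative over the $k$ entries $\gamma t_i,\dots,\gamma^kt_i$. Equivalently,

$$\gamma t_i<a_k<t_i,\qquad t_{i'}<b_k<t_{i'}/\gamma.$$

We now count the entries with rank in $(i,i']$, block by block.

- A block of length $\ell\le k$ lies in $[b_k,a_k]\subset(t_{i'},t_i)$, so it contributes $\ell$ entries.
- A block of length $\ell>k$ has $a_\ell>\gamma t_i$ and $b_\ell<t_{i'}/\gamma$. It therefore contains every number $a_\ell\gamma^q$, $q\in\mathbb Z$, that lies in $[t_{i'},t_i]$. These are either $k$ interior points, or $k+1$ points including both endpoints. In the second case, the tie rule gives exactly one endpoint a rank in $(i,i']$. Such a block contributes $k$ entries.

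Thus $i'-i=\sum_j\min(k,\ell_j)=p_k$. ∎
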